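# Necessary and sufficient stability conditions for switched linear differential systems with convergent gluing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous switched linear differential systems with well-posed, consistent gluing conditions under arbitrary switching. Stability means that the state of every trajectory tends to zero. Mayo-Maldonado, Rapisarda and Rocha gave two sufficient conditions for stability, one based on LMIs and one on positive-realness. We embed the first in an explicit hierarchy of LMIs. Suppose that the gluing conditions are *convergent*, i.e. repeated instantaneous switching leads to a limit in each mode. Then some level of the hierarchy is feasible if and only if the system is stable and these limits do not depend on the order of the switches. With modified multipliers, the test is also exact when every switch either dissipates energy or acts through a finite orthogonal group; this fails for infinite groups. For two-mode standard systems with Hurwitz modes, we prove that stability is equivalent to a positive-realness condition on a lifted transfer function.

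## I. Introduction

The usual way to prove stability of a switched linear system is to look for quadratic functions that decrease along the modes and do not increase at the switches. Mayo-Maldonado, Rapisarda and Rocha [1] developed this method for *switched linear differential systems* (SLDS). In such systems the modes are higher-order differential equations, possibly with different state spaces, and trajectories are concatenated by *gluing conditions*. Theorem 3 of [1] gives LMIs whose feasibility implies stability. Theorem 4 of [1] shows that a two-mode "standard" SLDS is stable if a transfer function formed from its modes is strictly positive-real; see [2] for further sufficient conditions of this kind. Neither condition is necessary, even for one scalar mode of order two and one of order one (Example 3 below).

In this paper we turn both conditions into necessary and sufficient ones. We assume well-posed, consistent gluing conditions, and we understand stability as convergence of the state.

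Our main result, Theorem 1, concerns a hierarchy of LMIs whose first level is the quadratic test of [1]. For *convergent* gluing conditions, some level is feasible exactly when the SLDS is stable and the gluing conditions are *order-independent*. Both properties hold if every jump of the state dissipates energy, and in that case the hierarchy characterises stability. Corollary 1 also allows lossless jumps belonging to a finite group, such as polarity reversals. Some restriction is unavoidable: in Example 2 no switch increases the energy and the system is stable, yet no homogeneous polynomial Lyapunov function exists. Theorem 2 shows that a standard SLDS with Hurwitz modes is stable if and only if a lifted version of the positive-realness condition holds.

The closest earlier results concern systems *without* jumps. For these, stability implies the existence of a homogeneous polynomial Lyapunov function [3]–[5], and Ahmadi and Parrilo [6] showed that it can be certified by sums of squares. The proofs approximate a Lyapunov norm and rely on all inequalities being strict. For systems *with* jumps, Lyapunov norms are known to exist [7], [8], and a spectral characterisation is given in [9], but these are not finite tests. Asymptotically exact sum-of-squares relaxations have been obtained under dwell-time constraints, see e.g. [10].

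Without dwell time, approximation alone does not suffice. If a cycle of switches returns a state to itself, every Lyapunov function is constant along that cycle, and an arbitrarily small perturbation can violate the jump inequalities. Our construction preserves these equalities exactly.

Our hypotheses adapt to SLDS two notions from the theory of infinite matrix products, namely left-convergence and transversality [12]–[15]. Theorem 2 is related to the $H_\beta$-condition, which characterises *quadratic* stability of reset systems [16], and it uses the monomial lift employed for switched systems in [17], [18].

Section II recalls SLDS and introduces convergent gluing conditions. Section III presents the LMI hierarchy, and Section IV treats positive-realness. Notation and quoted results are in Appendix I, and the proofs are in Appendix II.

## II. SLDS and Convergent Gluing Conditions

### A. Basic definitions

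We follow [1, Sect. II]. A SLDS $\Sigma$ has modes $\mathfrak B_k=\ker R_k(\frac{d}{dt})$, $k=1,\dots,N$, where $R_k\in\mathbb R^{\mathtt w\times\mathtt w}[\xi]$ is nonsingular and $n_k:=\deg\det R_k\ge1$. Every piecewise constant switching signal with finitely many switches in bounded intervals is admissible.

Fix minimal state maps $X_k$. While mode $k$ is active, the state $x=X_k(\frac d{dt})w\in\mathbb R^{n_k}$ satisfies $\dot x=A_kx$, and each value of the state determines exactly one $w\in\mathfrak B_k$.

In normal form, the gluing conditions for a switch $k\to\ell$ read $F^+_{k\to\ell}x(t^+)=F^-_{k\to\ell}x(t^-)$. Throughout the paper they are *well-posed* ($F^+_{k\to\ell}$ is injective) and *consistent* ($\operatorname{im}F^-_{k\to\ell}\subseteq\operatorname{im}F^+_{k\to\ell}$). They are then equivalent to
$$x(t^+)=L_{k\to\ell}\,x(t^-),$$
where $L_{k\to\ell}$ is the re-initialisation map.

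**Definition 1.** $\Sigma$ is *asymptotically stable* if $x(t)\to0$ along every admissible trajectory.

Equivalently, $w$ and all its one-sided derivatives tend to zero. The definition in [1] requires only $w(t)\to0$. However, the LMIs of [1, Th. 3] imply the stronger property, so it is the one that a converse theorem must assume.

**Definition 2.** A *multiple Lyapunov function* (MLF) is a family of functions $W_k:\mathbb R^{n_k}\to\mathbb R$, of class $C^1$ outside the origin and positively homogeneous of a common positive degree, such that for all $x\ne0$ and $k\neq\ell$
$$W_k(x)>0,\qquad \nabla W_k(x)A_kx<0,\qquad W_\ell(L_{k\to\ell}x)\le W_k(x).$$

### B. Convergence and order-independence

A *network* is a finite directed graph with a finite-dimensional Euclidean space $\mathcal X_k$ at each vertex $k$ and a linear map $L_e:\mathcal X_k\to\mathcal X_\ell$ for each edge $e:k\to\ell$. The gluing conditions of $\Sigma$ form a network on the complete graph of its modes. For a finite path $p$, we denote by $L_p$ the composition of the maps along $p$.

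A *block* is a strongly connected subgraph. A single vertex without edges is a *trivial* block. For a block $J$ define
$$E_J:=\{(z_k)_{k\in J}\mid L_ez_k=z_\ell\text{ for every edge }e:k\to\ell\text{ of }J\}.$$
By strong connectedness, the map $\iota_{J,k}:E_J\to\mathcal X_k$, $z\mapsto z_k$, is injective. We denote its image by $E_{J,k}$. A *tour* of a nontrivial block $J$ is an infinite path in $J$ that uses every edge of $J$ infinitely often.

**Definition 3.** A network is *convergent* if, for every infinite path and every vertex $\ell$ visited infinitely often, $L_p$ converges as $p$ runs through the initial segments ending at $\ell$. A convergent network is *order-independent* if any two tours of the same block, starting at the same vertex, have the same limits.

These properties do not involve the matrices $A_k$. In a convergent network, the limits of a state propagated along a tour of $J$ form an element of $E_J$, because each edge of $J$ is used infinitely often.

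The following criterion is a version for networks of the convergence theorem for paracontractions in [12].

**Proposition 1.** *Suppose that there are injective linear maps $T_k:\mathcal X_k\to\mathbb R^n$ such that for every edge $e:k\to\ell$ and every $x\in\mathcal X_k$,*
$$T_\ell L_ex=T_kx\quad\text{or}\quad|T_\ell L_ex|<|T_kx|.$$
*Then the network is convergent and order-independent.*

*Proof:* See Appendix II.

If $|T_kx|^2$ is the stored energy, the hypothesis says that every jump dissipates energy. It holds whenever $T_\ell L_ex$ is an orthogonal projection of $T_kx$, as when charge is shared between capacitors. It also holds for the four-mode source converter of [1] and for all standard SLDS.

**Example 1.** Let $n_1=2$, $n_2=n_3=1$, $A_k=-I$, and
$$L_{1\to2}=[1\ \ 0],\quad L_{1\to3}=[1\ \ 1],\quad L_{2\to1}=L_{3\to1}=[1\ \ 0]^\top,\quad L_{2\to3}=L_{3\to2}=1.$$
After the first switch, the maps only pass one number from mode to mode. Hence the SLDS is asymptotically stable and its gluing conditions are convergent. They are not order-independent, since that number depends on the first switch. □

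## III. Polynomial Multiple Lyapunov Functions for SLDS

For each vertex $k$ of a network with $\mathcal X_k\ne\{0\}$, define the *multiplier*
$$\mu_k(x):=\prod_F\operatorname{dist}(x,F)^2,\tag{1}$$
where $F$ runs through the distinct proper subspaces of $\mathcal X_k$ among $\{0\}$ and the $E_{J,k}$, $J\ni k$. This is a nonzero sum of squares, computed from the gluing conditions by linear algebra.

For even $d\ge2$ and $s\ge0$, let $\mathrm{LMI}(d,s)$ be the problem of finding forms $W_1,\dots,W_N$ of degree $d$ such that, for all $k$ and all $\ell\ne k$,
$$\mu_k^s\,(W_k-|x|^d),\qquad \mu_k^s\,(-\nabla W_k\,A_kx-|x|^d),\qquad \mu_k^s\,(W_k-W_\ell\circ L_{k\to\ell})\tag{2}$$
are sums of squares. Since the multipliers are fixed, this is a finite system of LMIs. Up to scaling, $\mathrm{LMI}(2,0)$ reads
$$K_k>0,\qquad A_k^\top K_k+K_kA_k<0,\qquad L_{k\to\ell}^\top K_\ell L_{k\to\ell}\le K_k,$$
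which is the test of [1, Th. 3] in state coordinates. For any gluing conditions, feasibility of some $\mathrm{LMI}(d,s)$ implies asymptotic stability. Our main result gives the converse.

**Theorem 1.** *Let $\Sigma$ be a SLDS with well-posed, consistent and convergent gluing conditions. The following statements are equivalent:*

1. *$\Sigma$ is asymptotically stable and its gluing conditions are order-independent;*
2. *$\Sigma$ has a MLF (Def. 2);*
3. *$\mathrm{LMI}(d,s)$ is feasible for some $d$ and $s$.*

*In particular, under the hypothesis of Proposition 1, asymptotic stability is equivalent to statement 3.*

*Proof:* See Appendix II.

Thus the stable system of Example 1 has no differentiable homogeneous MLF of any degree.

A lossless reversal of polarity, or a permutation of storage elements, need not be convergent. The next result covers such switches.

**Corollary 1.** *Let $\Sigma$ have well-posed, consistent gluing conditions. Suppose that there are injective linear maps $T_k:\mathbb R^{n_k}\to\mathbb R^n$ and orthogonal matrices $g_e$ generating a finite group $\Gamma$, such that for every switch $e:k\to\ell$ and every $x$,*
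$$T_\ell L_ex=g_eT_kx\quad\text{or}\quad|T_\ell L_ex|<|T_kx|.$$
*Form the network with vertices $(k,g)$, $g\in\Gamma$, and edges $(k,g)\to(\ell,g_eg)$ carrying the maps $L_e$. In (2), use the multipliers $\mu_k:=\prod_{g\in\Gamma}\mu_{(k,g)}$. Then $\Sigma$ is asymptotically stable if and only if $\mathrm{LMI}(d,s)$ is feasible for some $d$ and $s$.*

*Proof:* See Appendix II.

Neither convergence in Theorem 1 nor finiteness of $\Gamma$ in Corollary 1 can simply be dropped from the hypotheses that guarantee a polynomial MLF.

**Example 2.** Take three modes, each with state $x\in\mathbb R^3$ and dynamics
$$\dot x_1=-x_1+x_3,\qquad\dot x_2=-x_2,\qquad\dot x_3=-\tfrac15x_3.$$
Let $L_{1\to2}=\Theta$ be the rotation by one radian about the $x_3$-axis. Let $L_{1\to3}=\Pi$ be the orthogonal projection on the plane $x_1=x_3$. All other maps are the identity. The hypotheses of Corollary 1 hold with $T_k=I$, except that $\Gamma$ is infinite.

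The function $V(x)=\max\{|x|^2,2x_3^2\}$ is invariant under $\Theta$, and $V(\Pi x)=|\Pi x|^2\le V(x)$. Put $r^2=x_1^2+x_2^2$. At a nonzero point where the first term of $V$ is active, we have $r\ge|x_3|$ and
$$x^\top\dot x\le-r^2+r|x_3|-\tfrac15x_3^2<0.$$
Where the second term is active, its derivative is also negative. By homogeneity $V$ decays exponentially, so $\Sigma$ is asymptotically stable.

Suppose that $W$ is a polynomial MLF. Then $W_1\circ\Theta\le W_1$ and $W_1\circ\Pi\le W_1$. The positive powers of $\Theta$ are dense among the rotations about the axis, so $W_1$ is invariant under these rotations. At a nonzero point $x$ of the plane, $\nabla W_1(x)$ therefore annihilates both $(-x_2,x_1,0)$ and the normal $(1,0,-1)$. Hence it is parallel to $x$.

The rotated planes cover an open set, so $\nabla W_1(x)$ is parallel to $x$ everywhere, and $W_1=c|x|^d$. But $x^\top\dot x=\frac15>0$ at $x=(1,0,2)$, a contradiction. □

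**Remark 1.** Replacing each $A_k$ by $A_k+\lambda I$ does not change the network. For convergent, order-independent gluing conditions, the supremum of the $\lambda$ for which some level is feasible is therefore the exact worst-case decay rate. The degree $d$ cannot be bounded in terms of the dimensions alone, even without jumps [4]. □

## IV. Positive-realness as a Necessary and Sufficient Condition for Standard SLDS

A *standard* SLDS [1, Sect. IV] has two modes, with $R_2R_1^{-1}$ strictly proper. Its first mode has a minimal state map $\operatorname{col}(X_2,Y)$ with $Y\bmod R_2=0$; in the notation of [1], $Y=X_1'-\Pi X_2$. If $z=(x,y)$ is the corresponding state, the standard gluing conditions are
$$L_{1\to2}(x,y)=x,\qquad L_{2\to1}x=(x,0).$$

Let $z^{[m]}$ be the vector of monomials of degree $m$ in $z$, with the monomials in $x$ alone listed first. Along $\dot z=A_1z$ we have $\frac d{dt}z^{[m]}=\mathcal A_mz^{[m]}$ for a constant matrix $\mathcal A_m$. Define
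$$G_m(\xi):=\begin{bmatrix}0&I\end{bmatrix}(\xi I-\mathcal A_m)^{-1}\begin{bmatrix}0\\I\end{bmatrix},$$
where the identity block corresponds to the monomials that involve $y$.

**Theorem 2.** *Let $\Sigma$ be a standard SLDS with $R_1$ and $R_2$ Hurwitz. The following statements are equivalent:*

1. *$\Sigma$ is asymptotically stable;*
2. *for some $m\ge1$ there exist a real matrix $S=S^\top>0$ and $\varepsilon>0$ such that*
$$SG_m(j\omega)+G_m(j\omega)^*S\ge\frac{\varepsilon}{1+\omega^2}I\qquad\text{for all }\omega\in\mathbb R;\tag{3}$$
3. *such $S$ and $\varepsilon$ exist for every sufficiently large $m$.*

*Proof:* See Appendix II.

**Remark 2.** Suppose that $K_\infty:=\lim_{\xi\to\infty}\xi R_2R_1^{-1}$ is symmetric and positive definite. Then we may take $Y=R_2$, and $R_2R_1^{-1}=G_1K_\infty$. Apart from the margin at $\omega=\infty$, the hypothesis of [1, Th. 4] is thus the case $m=1$, $S=K_\infty^{-1}$ of (3). □

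**Example 3.** Let $R_1=(\xi+1)^2$ and $R_2=\xi+\frac52$. With $x=w$ and $y=\dot w+\frac52w$, the first mode is
$$\dot x=-\tfrac52x+y,\qquad \dot y=-\tfrac94x+\tfrac12y.$$
The real part of $R_2R_1^{-1}(j\omega)$ has the sign of $5-\omega^2$, so [1, Th. 4] does not apply. In a quadratic MLF, the jump inequalities force $W_1=k_1x^2+k_2y^2$, whose derivative at $(0,1)$ is $k_2>0$. So [1, Th. 3] does not apply either. However, $W_2=x^4$ and $W_1=x^4+\frac12y^2(2x-y)^2$ form a MLF, since
$$-2\dot W_1=2\left(y^2-\tfrac34xy-\tfrac{25}8x^2\right)^2+x^2\left(\tfrac38y^2+\tfrac58xy+\tfrac{15}{32}x^2\right)$$
is positive definite. □

**Remark 3.** The last remark of [1, Sect. IV] asks whether a positive-real completion of $R_2R_1^{-1}$ yields a MLF. In general it does not. Take $R_1=(\xi+1)(\xi+3)(\xi+100)$ and $R_2=\xi+50$. The function $(\xi+2)R_2R_1^{-1}$ has negative poles and positive residues, so it is strictly positive-real. After a switch $2\to1$ at $t=0$ with $w(0)=1$,
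$$w(t)=-\tfrac{1175}{99}e^{-t}+\tfrac{1225}{97}e^{-3t}+\tfrac{2303}{9603}e^{-100t},\qquad w(\ln2)<-4.$$
Returning briefly to mode 2 at that time, and repeating, gives an unbounded trajectory. □

## V. Conclusions

For convergent gluing conditions we have determined exactly when a polynomial MLF exists, and shown that it can then be found from LMIs with explicit multipliers. Stability is equivalent to feasibility of such LMIs when every switch dissipates energy or acts through a finite orthogonal group. For standard SLDS with Hurwitz modes it is also equivalent to a positive-realness condition. We have not obtained a complete test for arbitrary gluing conditions. By Example 2, such a test cannot rely on homogeneous polynomial MLFs alone.

## Appendix I. Background Material

### A. Notation

A *form* is a homogeneous polynomial, $|\cdot|$ is the Euclidean norm, and gradients are row vectors. We write $k\in J$ and $e\in J$ for vertices and edges of a block, and $|J|$ for its number of edges. A family of functions $f_k$ on a network is *monotone* if $f_\ell\circ L_e\le f_k$ for every edge $e:k\to\ell$. The letters $c,C$ denote positive constants, which may change from line to line.

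### B. Ideals

Let $I_{J,k}$ be the ideal of real polynomials on $\mathcal X_k$ that vanish on $E_{J,k}$. It is generated by linear forms. For an edge $e:k\to\ell$ put
$$\mathfrak b_e:=\prod_{J\ni e}I_{J,k},\qquad\rho_e(x):=\prod_{J\ni e}\operatorname{dist}(x,E_{J,k})^2.$$
Empty products and intersections of ideals are the whole ring. We use the following fact.

**(N)** *If every prime ideal containing $\mathfrak a$ contains one of the ideals $I_1,\dots,I_r$, then $\bigcap_iI_i^M\subseteq\mathfrak a$ for all large $M$.*

Indeed, each primary component of $\mathfrak a$ contains a power of its radical, and hence a power of some $I_i$.

### C. Sums of squares

Reznick's theorem [19] states that if a form $f$ is positive definite, then $|x|^{2s}f$ is a sum of squares for all large $s$.

For even polynomials $f,g$ on $\mathcal X_k\neq\{0\}$, write $f\succeq g$ if $f-g$ agrees on the unit sphere with a form $h$ of even degree such that $\mu_k^sh$ is a sum of squares for some $s$. The choice of $h$ is immaterial, because $|x|^2$ is one of the factors in (1). The polynomials $f\succeq0$ are closed under sums and products, and they are nonnegative on the sphere. By Reznick's theorem they include every even polynomial that is positive on the sphere.

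**(P)** *If a form $f$ of even degree belongs to $\mathfrak b_e^{2M}$, then $f\succeq-C\rho_e^M$ for some $C$.*

To see this, write $\rho_e^M=\sum_ig_i^2$, where the $g_i$ are forms of equal degree generating $\mathfrak b_e^M$. Then $f=\sum a_{ij}g_ig_j$ with forms $a_{ij}$ of even degree, and
$$2a_{ij}g_ig_j\succeq-a_{ij}^2g_i^2-g_j^2\succeq-C\rho_e^M.$$

### D. The Kalman–Yakubovich–Popov lemma

We use the strict version [20, Th. 1], which does not require controllability. Let $A$, $B$ and $\Theta=\Theta^\top$ be real, with $A$ Hurwitz. There exists $K=K^\top$ such that
$$\begin{bmatrix}A^\top K+KA&KB\\B^\top K&0\end{bmatrix}+\Theta<0$$
if and only if $Z(j\omega)^*\Theta Z(j\omega)<0$ for all $\omega\in\mathbb R\cup\{\infty\}$, where $Z(\xi):=\operatorname{col}((\xi I-A)^{-1}B,I)$.

## Appendix II. Proofs

**Lemma 1.** *Suppose that a convergent network has a monotone family $W_k$ that is positively homogeneous of a common positive degree, and positive and $C^1$ outside the origin. Then the network is order-independent.*

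*Proof:* Suppose that two tours of $J$ take the same $x\in\mathcal X_k$ to limits $y,y'\in E_J$ with $z:=y-y'\ne0$. All components of $z$ are nonzero. By monotonicity and strong connectedness, $W_i(z_i)$ is the same at all vertices of $J$.

For an edge $e:i\to\ell$ of $J$, the nonnegative function $W_i-W_\ell\circ L_e$ therefore vanishes at $z_i$. This gives $\nabla W_i(z_i)=\nabla W_\ell(z_\ell)L_e$. Hence the pairing of $\nabla W_i(z_i)$ with a propagated state is constant along paths in $J$, and
$$\nabla W_k(z_k)y_k=\nabla W_k(z_k)x=\nabla W_k(z_k)y'_k.$$
So $\nabla W_k(z_k)z_k=0$, which contradicts Euler's identity. ∎

**Proof of Proposition 1.** Let $z_0,z_1,\dots$ be the images under the $T_k$ of the states along an infinite path. Their norms are nonincreasing, so they have a cluster point $z$. Each edge $e:k\to\ell$ induces a linear map $\hat L_e$ of norm at most one on $\operatorname{im}T_k$.

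If $z\in\operatorname{im}T_k$ and $\hat L_ez=z$, the edge does not increase the distance to $z$. Otherwise $z\notin\operatorname{im}T_k$ or $|\hat L_ez|<|z|$. In that case, any use of $e$ in a small ball around $z$ lowers the norm by a fixed amount, which can happen only finitely often. So the sequence eventually remains in every small ball around $z$.

Since the $T_k$ are injective, the network is convergent. Now apply Lemma 1 to $W_k(x)=|T_kx|^2$. ∎

**Proof of Theorem 1.** Each $\mu_k$ is positive on a dense set, so statement 3 implies statement 2. By homogeneity, a MLF satisfies $\nabla W_kA_kx\le-cW_k$, so it decays exponentially along every admissible trajectory. Together with Lemma 1, this shows that statement 2 implies statement 1.

The remaining implication needs several auxiliary results. The first is a converse theorem of a familiar type (cf. [7], [8], and [11] for mode-dependent norms). We prove it because Definition 1 assumes no uniformity.

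**Lemma 2.** *If $\Sigma$ is asymptotically stable, there exist monotone norms $V_k$ on $\mathbb C^{n_k}$ and constants $\tau>0$, $\theta<1$ such that*
$$V_k((I+\tau A_k)x)\le\theta V_k(x)\qquad\text{for all }k,x.\tag{4}$$

*Proof:* Consider the evolution maps
$$\Phi=e^{t_rA_{k_r}}L_{k_{r-1}\to k_r}\cdots L_{k_0\to k_1}e^{t_0A_{k_0}},\qquad t_i\ge0,$$
of duration $t(\Phi):=\sum t_i$. Call $\Phi$ *genuine* if all $t_i>0$. Every evolution map is a limit of genuine ones.

We first show that these maps are bounded. Let $Y_k$ be the subspace of those $x\in\mathbb R^{n_k}$ with $\sup_\Phi|\Phi x|<\infty$. On $Y_k$ we have $|\Phi x|\le C|x|$, and $e^{tA_k}$ preserves both $Y_k$ and its complement.

Suppose that $x\notin Y_k$. A trajectory from $x$ can enter the spaces $Y_\ell$ only at a switch. From then on it is bounded by a fixed multiple of its norm just before that switch. Hence genuine maps take $x$ to arbitrarily large states *outside* the $Y_\ell$. Alternating such steps with pauses of length one produces an unbounded admissible trajectory, a contradiction.

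So $x\mapsto\sup_\Phi|\Phi x|$ defines norms in which every $\Phi$ has norm at most one. Let $\mathcal K$ be the closure of the set of maps of duration at least one, each tagged with its initial and final mode. This set is compact.

Suppose that for every $r$, some product of $r$ composable elements of $\mathcal K$ has norm at least $\frac12$. A diagonal argument gives an infinite composable sequence in $\mathcal K$ whose partial products all have norm at least $\frac12$. For each $i\geq1$, replace its $i$-th term by a genuine map of duration at least one within distance $2^{-i-2}$. This gives an admissible switching signal whose partial products have norm at least $\frac14$, contradicting stability.

Consequently $|\Phi x|\le Ce^{-\alpha t(\Phi)}|x|$ for some $\alpha>0$. The norms $V_k(x):=\sup_\Phi e^{\alpha t(\Phi)}|\Phi x|$ are monotone and satisfy $V_k(e^{tA_k}x)\le e^{-\alpha t}V_k(x)$. Since $e^{\tau A_k}=I+\tau A_k+O(\tau^2)$, (4) holds for small $\tau$. ∎

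Inequality (4) persists, with a larger $\theta<1$, for all norms sufficiently close to the $V_k$.

In Lemmas 3–6, the network is real, convergent and order-independent. Let $\pi_{J,k}:\mathcal X_k\to E_J$ send $x$ to its family of limits along a tour of $J$; for a trivial block it is the identity. Put $P_{J,k}:=\iota_{J,k}\pi_{J,k}$.

**Lemma 3.**

*(a) We have $\pi_{J,k}\iota_{J,k}=\mathrm{id}$, and $\pi_{J,\ell}L_e=\pi_{J,k}$ for every edge $e:k\to\ell$ of $J$. For $k,\ell\in J$, the map $\iota_{J,\ell}\pi_{J,k}$ is a limit of maps $L_p$, with $p$ a path in $J$ from $k$ to $\ell$.*

*(b) If $k\in B\cap J$, then $E_{B,k}\cap E_{J,k}=E_{B\cup J,k}$. Hence for each $x\in\mathcal X_k$ there is a largest block $J=J(k,x)$ containing $k$ with $x\in E_{J,k}$.*

*(c) If $e:k\to\ell$ belongs to $J(k,x)$, then $J(\ell,L_ex)=J(k,x)$.*

*Proof:* Part (a) follows from the definitions, since prefixing a tour of $J$ with an edge of $J$ gives another tour.

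For (b), we may assume that both blocks are nontrivial. Let $y\in E_B$ and $z\in E_J$ with $y_k=z_k$. Starting from this state, alternate a closed path covering $B$ with one covering $J$. At a common vertex $\ell$, the state equals each of $y_\ell$ and $z_\ell$ infinitely often, so $y_\ell=z_\ell$. Thus $y$ and $z$ combine into an element of $E_{B\cup J}$. The reverse inclusion is clear.

For (c), put $J=J(k,x)$ and $B=J(\ell,L_ex)$. Since $L_ex\in E_{J,\ell}$, we have $J\subseteq B$. The element $z\in E_B$ with $z_\ell=L_ex$ restricts to an element of $E_J$, and injectivity of $\iota_{J,\ell}$ gives $z_k=x$. Hence $B\subseteq J$. ∎

The next lemma is a counterpart for networks of the paracontracting norms of [13], [14].

**Lemma 4.** *If the network has monotone norms, then it has monotone norms $\nu_k$ such that for every edge $e:k\to\ell$,*
$$x\neq0\ \text{ and }\ \nu_\ell(L_ex)=\nu_k(x)\quad\Longrightarrow\quad e\in J(k,x).\tag{5}$$

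*Proof:* Measure linear maps in the given norms, so that every $L_p$ has norm at most one. Fix $e:k\to\ell$ and $x\ne0$. Let $\mathcal T$ be the closure of the set of maps $L_p$, where $p$ is a closed path beginning with $e$.

Suppose that $x$ lies in the absolutely convex hull of $\mathcal Tx$. Then $x$ is a finite sum $\sum_i\lambda_iT_ix$, with $T_i\in\mathcal T$, $\lambda_i\ne0$ and $\sum|\lambda_i|\le1$. Each $T_i$ is a limit of maps $L_p$ whose paths all trace out the same block $J_i$. Put $J:=\bigcup J_i$, a block containing $e$.

If a sequence $i_1,i_2,\dots$ contains every index infinitely often, then $T_{i_n}\cdots T_{i_1}\to P_{J,k}$. Indeed, replacing the $n$-th factor by one of its approximating maps within distance $\varepsilon2^{-n}$ gives a tour of $J$, and changes every product by at most $\varepsilon$.

Choose the indices independently, with probabilities proportional to $|\lambda_i|$. Iterating the formula for $x$ gives
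$$|x-P_{J,k}x|\le\mathbb E\,\big|(I-P_{J,k})T_{i_n}\cdots T_{i_1}x\big|.$$
The right side tends to zero by bounded convergence. So $x\in E_{J,k}$, and $e\in J(k,x)$.

It follows that if $e\notin J(k,x)$, some functional $\varphi$ on $\mathcal X_k$ satisfies $|\varphi x|>\sup_{T\in\mathcal T}|\varphi Tx|$. We may take $\varphi$ from a fixed countable dense subset of the dual unit sphere. Define the seminorms
$$\nu^\varphi_i(y):=\sup\{|\varphi L_py|:p\text{ a path from }i\text{ to }k\},$$
where the empty path is allowed and $\sup\emptyset=0$. They are monotone, and $\nu_\ell^\varphi(L_ex)<|\varphi x|\le\nu^\varphi_k(x)$. Summing over all $k$ and all $\varphi$ in these countable sets, with summable positive weights, gives the required norms. ∎

**Lemma 5.** *Let $V_k$ be monotone norms satisfying (5), and let $\eta>0$. There exist $r_J\in(1,1+\eta)$ such that the functions $u_{J,k}:=r_JV_k\circ P_{J,k}$ and $U_k:=\max_{J\ni k}u_{J,k}$ satisfy*
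$$u_{J,\ell}(L_ex)<U_k(x)\qquad\text{whenever }x\ne0,\ e:k\to\ell,\ \ell\in J,\ e\notin J.\tag{6}$$

*Proof:* We choose the $r_J$ in decreasing order of $|J|$. Suppose that $r_B$ is fixed for all $|B|>|J|$. For $e$ and $x$ as in (6), we claim that
$$V_\ell(P_{J,\ell}L_ex)<\max\Big\{V_k(x),\ \max_{B\ni k,\ |B|>|J|}u_{B,k}(x)\Big\}.\tag{7}$$

By Lemma 3(a), the left side is at most $V_k(x)$. If it equals $V_k(x)$, the norm is constant along the path formed by $e$ followed by a tour of $J$ (by $e$ alone if $J$ is trivial). Applying (5) and Lemma 3(c) at each step shows that $B:=J(k,x)$ contains $e$ and every edge of $J$. Then $|B|>|J|$ and $u_{B,k}(x)=r_BV_k(x)>V_k(x)$. This proves (7).

By compactness, (7) persists when its left side is multiplied by some $r_J\in(1,1+\eta)$. Once all weights are chosen, the right side of (7) is at most $U_k(x)$, since the trivial block gives $U_k\ge V_k$. ∎

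We now construct polynomial cut-off functions that are compatible with the gluing conditions to any prescribed order.

**Lemma 6.** *For each $M\ge1$ there exist forms $\chi_{J,k}$ on $\mathcal X_k$, for all blocks $J$ and all $k\in J$, which are sums of squares of a common degree and have the following properties:*

*(a) $\chi_{J,k}(x)>0$ if $x\neq0$ and $J(k,x)\subseteq J$;*

*(b) $\chi_{J,k}-\chi_{J,\ell}\circ L_e\in\mathfrak b_e^M$ if $e:k\to\ell$ belongs to $J$;*

*(c) $\chi_{J,\ell}\circ L_e\in\mathfrak b_e^M$ if $e:k\to\ell$ does not belong to $J$ and $\ell\in J$.*

*Proof:* By (N), choose $M'\geq1$ with $\bigcap_{B\ni e}I_{B,k}^{M'}\subseteq\mathfrak b_e^M$ for every edge $e:k\to\ell$.

Call a family of polynomials $f=(f_k)$ *$t$-flat on $B$, with trace $\phi$*, if $\phi$ is a polynomial on $E_B$ and
$$f_k-\phi\circ\pi_{B,k}\in I_{B,k}^t\qquad\text{for all }k\in B.$$
Flatness is preserved by sums and products. For an edge $e:k\to\ell$ of $B$, Lemma 3(a) and the inclusion $L_eE_{B,k}\subseteq E_{B,\ell}$ give $f_k-f_\ell\circ L_e\in I_{B,k}^t$. If the trace is zero, they also give $f_\ell\circ L_e\in I_{B,k}^t$.

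Fix $J$. We construct a family $f^J$ of forms of equal positive degree such that:

- $f^J$ is $M'$-flat on every block;
- its trace is zero on every block not contained in $J$;
- $f^J_k(x)\neq0$ whenever $x\ne0$ and $J(k,x)=J$.

List the blocks contained in $J$ as $J=B_1,B_2,\dots,B_r$, with $|B_i|$ nonincreasing. Let $\mathcal D_i$ consist of $B_1,\dots,B_{i-1}$ and all blocks not contained in $J$. No member of $\mathcal D_i$ is contained in $B_i$, and every block strictly containing $B_i$ belongs to $\mathcal D_i$.

Working backwards from $M_r:=M'$, choose $M_0\ge\dots\ge M_r$ such that for all $i$ and all $k\in B_i$,
$$\bigcap_{D\supsetneq B_i}I_{D,k}^{M_{i-1}}\ \subseteq\ I_{B_i,k}^{M_i}+\bigcap_{D\in\mathcal D_i,\ D\ni k}I_{D,k}^{M_i}.\tag{8}$$
This is possible by (N). A prime containing the right side contains $I_{B_i,k}+I_{D,k}$ for some $D\in\mathcal D_i$. By Lemma 3(b) this ideal equals $I_{B_i\cup D,k}$, and $B_i\cup D\supsetneq B_i$.

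Start with $f=0$. Before step $i$, the family $f$ will be $M_{i-1}$-flat on all members of $\mathcal D_i$. At step $i$, write $B=B_i$, fix $k_0\in B$, and define a form $g$ on $\mathcal X_{k_0}$ by
$$g(x):=|x|^2\prod_{D\supsetneq J}\operatorname{dist}(x,E_{D,k_0})^{2M_0}\quad\text{if }i=1,\qquad g:=f_{k_0}\quad\text{if }i>1.$$
Put $\phi:=g\circ\iota_{B,k_0}$. We claim that for every $k\in B$, the form $f_k-\phi\circ\pi_{B,k}$ belongs to the left side of (8).

Let $D\supsetneq B$, and let $\phi_D$ be the trace of $f$ on $D$. In both cases $g\equiv\phi_D\circ\pi_{D,k_0}$ modulo $I_{D,k_0}^{M_{i-1}}$. The map $T:=\iota_{B,k_0}\pi_{B,k}$ is a limit of path maps in $D$. Hence $TE_{D,k}\subseteq E_{D,k_0}$ and $\pi_{D,k_0}T=\pi_{D,k}$. Therefore
$$\phi\circ\pi_{B,k}=g\circ T\equiv\phi_D\circ\pi_{D,k}\equiv f_k\pmod{I_{D,k}^{M_{i-1}}},$$
which proves the claim.

Decompose $f_k-\phi\circ\pi_{B,k}=a_k+b_k$ according to the right side of (8). The ideals are homogeneous, so $a_k$ and $b_k$ can be taken to be forms of the same degree. Replace $f_k$ by $f_k-b_k$ for $k\in B$. The new family is $M_i$-flat on $B$ with trace $\phi$, and it is $M_i$-flat on the members of $\mathcal D_i$ with unchanged traces.

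After step $r$ we obtain $f^J$, and the first two properties hold. If $x\ne0$ and $J(k,x)=J$, then $f_k^J(x)=g(z_{k_0})$, where $z=\pi_{J,k}x$ and $g,k_0$ are those of step 1. By Lemma 3(c), $J(k_0,z_{k_0})=J$, so this value is nonzero.

Finally put $\chi_{J,k}:=\sum_{B\subseteq J}(f^B_k)^{2t_B}$, with positive integers $t_B$ chosen to equalise the degrees. The term $B=J(k,x)$ gives (a). Flatness and the choice of $M'$ give (b). They also give (c), because a block containing an edge $e\notin J$ is not contained in any $B\subseteq J$. ∎

The following proposition is the main step of the proof.

**Proposition 2.** *Consider a convergent, order-independent network and linear maps $A_k$ on its spaces. Suppose that there are monotone norms $V_k$ satisfying (4). Then there exist positive definite forms $W_k$ of a common even degree, and constants $c>0$, $M\ge1$, such that $\nabla W_k(x)A_kx<0$ for $x\ne0$ and*
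$$W_k-W_\ell\circ L_e\succeq c\rho_e^M\tag{9}$$
*for every edge $e:k\to\ell$ with $\mathcal X_k\neq\{0\}$.*

*Proof:* We use induction on $\sum_k\dim\mathcal X_k$. If this number is zero, there is nothing to prove.

In (9) we may increase $M$ at the cost of decreasing $c$, because $C\succeq\rho_e$. We may also replace the $W_k$ by a common power, which multiplies the left side by a positive definite form. Let $\mathcal J$ be the set of blocks with $E_J\neq\{0\}$.

*Step 1: forms transversal to $E_J$.* For $J\in\mathcal J$ and $k\in J$, put $\mathcal N_{J,k}:=\ker\pi_{J,k}$, with the Euclidean norm $\operatorname{dist}(\cdot,E_{J,k})$. Then $\mathcal X_k=E_{J,k}\oplus\mathcal N_{J,k}$, and the edges of $J$ respect these decompositions.

The spaces $\mathcal N_{J,k}$ thus form a convergent, order-independent network on $J$ of smaller total dimension. It satisfies the hypotheses with $A_k=-I$. The induction hypothesis gives forms $h_{J,k}$ on $\mathcal N_{J,k}$. Put $H_{J,k}(x):=h_{J,k}(x-P_{J,k}x)$. We claim that in the original network, for suitable $c$ and $M$,
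$$\Delta:=H_{J,k}-H_{J,\ell}\circ L_e\succeq c\rho_e^M\qquad\text{for every edge }e:k\to\ell\text{ of }J.\tag{10}$$

If $\mathcal N_{J,k}=\{0\}$, both sides vanish. Otherwise, let $k\in B\subseteq J$. The subspace associated with $B$ in the smaller network is $E_{B,k}\cap\mathcal N_{J,k}$. Since $E_{B,k}\supseteq E_{J,k}$, its distance from $x-P_{J,k}x$ in the chosen norm equals $\operatorname{dist}(x,E_{B,k})$. So the multiplier of the smaller network pulls back to a product of factors of $\mu_k$.

Put $\delta:=\operatorname{dist}(x,E_{J,k})^2$ and $\rho':=\prod_{e\in B\subseteq J}\operatorname{dist}(x,E_{B,k})^2$. Homogenising (9) for $h_J$ gives
$$\delta^a\Delta\succeq c\,\delta^b\rho'^{\,t}$$
for some integers $a,b\ge0$ and $t\ge1$. As $\delta$ is a factor of $\mu_k$, this implies $\Delta\succeq0$, and hence $C\Delta\succeq\delta^a\Delta$. Moreover $\rho_e^{b+t}=\delta^b\rho'^{\,t}\sigma$ for a form $\sigma$ of even degree, and $C\succeq\sigma$. This proves (10). The same argument applies to any power of $h_J$.

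*Step 2: one form for each block.* Add to $V_k$ a small multiple of the norms of Lemma 4, so that (4) and (5) both hold. Apply Lemma 5 with $\eta$ so small that the norms $U_k$, which lie between $V_k$ and $(1+\eta)V_k$, still satisfy (4). Blocks outside $\mathcal J$ have $u_{J,k}=0$, and we discard them from now on.

For $z\in E_J$, the value $V_k(z_k)$ does not depend on $k\in J$. Hence $u_{J,k}=v_J\circ\pi_{J,k}$ for a single norm $v_J$ on $E_J$. As in [3], [5], approximate $v_J$ by a norm $(\sum_i\varphi_i^d)^{1/d}$ with linear $\varphi_i$. Here $d$ is a large common multiple of $2$ and of the degrees of the $h_J$. Keep the notation $u_{J,k}$, $U_k$ for the resulting functions.

If the approximation is close enough, (6) still holds, and so does (4) for $U_k$. At a point $x\neq0$ with $u_{J,k}(x)=U_k(x)$, convexity gives
$$\tau\nabla u_{J,k}(x)A_kx\le U_k(x+\tau A_kx)-U_k(x)<0.$$

Raise the $h_J$ to powers so that all have degree $d$, and define
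$$q_{J,k}:=u_{J,k}^d+\varepsilon H_{J,k},\qquad\Lambda_k:=\max_{J\ni k}q_{J,k}.$$
The $q_{J,k}$ are positive definite forms. For small $\varepsilon>0$, all edges $e:k\to\ell$ and all $x\neq0$, we have:

- **Q1.** $q_{J,k}-q_{J,\ell}\circ L_e\succeq c\rho_e^M$ if $e\in J$.
- **Q2.** $q_{J,\ell}(L_ex)<\Lambda_k(x)$ if $\ell\in J$ and $e\notin J$.
- **Q3.** $\nabla q_{J,k}(x)A_kx<0$ if $q_{J,k}(x)=\Lambda_k(x)$.
- **Q4.** $J(k,x)\subseteq J$ if $q_{J,k}(x)=\Lambda_k(x)$.

Property Q1 follows from (10), since $u_{J,\ell}\circ L_e=u_{J,k}$. Properties Q2 and Q3 hold for $\varepsilon=0$, and hence for small $\varepsilon$ by compactness.

To prove Q4, let $B=J(k,x)$ and take $z\in E_B$ with $z_k=x$. By Q1 and Q2 the family $\Lambda$ is monotone, so $\Lambda_i(z_i)$ is constant on $B$. Suppose that $\ell\in B\cap J$ and $q_{J,\ell}(z_\ell)=\Lambda_\ell(z_\ell)$, and let $e:i\to\ell$ be an edge of $B$. Then Q2 forces $e\in J$, and Q1 gives $q_{J,i}(z_i)=\Lambda_i(z_i)$. Following edges backwards from $k$ shows that $B\subseteq J$.

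*Step 3: combining the forms.* Take the $\chi_{J,k}$ of Lemma 6 with exponent $2M$. For even $m$ define
$$W_k:=\sum_{J\in\mathcal J,\ J\ni k}\chi_{J,k}\,q_{J,k}^m.$$
We work on the unit spheres, after scaling the $q_{J,k}$ by a common factor so that $\Lambda_k\le1$ there. By Q2–Q4, Lemma 6(a) and compactness, there exist $\vartheta\in(0,1)$ and $\gamma>0$ such that
$$q_{J,k}\ge\vartheta\Lambda_k\ \Longrightarrow\ \chi_{J,k}\ge\gamma\ \text{ and }\ \nabla q_{J,k}A_kx\le-\gamma,\tag{11}$$
$$q_{J,\ell}\circ L_e\le\vartheta\Lambda_k\qquad\text{if }\ell\in J,\ e\notin J.\tag{12}$$
The constants $c,C$ below do not depend on $m$. By (11), $W_k\ge\gamma\Lambda_k^m>0$ and
$$\nabla W_kA_kx\le\Lambda_k^{m-1}\big(C+Cm\vartheta^{m-1}-m\gamma^2\big),$$
which is negative for large $m$.

Fix an edge $e:k\to\ell$. Drop the index $k$, and write $q'_J=q_{J,\ell}\circ L_e$, $\chi'_J=\chi_{J,\ell}\circ L_e$ and $Q_J=\sum_{i=0}^{m-1}q_J^i(q_J')^{m-1-i}$. Then
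$$W_k-W_\ell\circ L_e=\sum_{J\ni e}\chi_J(q_J-q'_J)Q_J+\sum_{J\ni k,\ e\notin J}\chi_Jq_J^m+\sum_{J\ni\ell}\zeta_J(q_J')^m,$$
where $\zeta_J=\chi_J-\chi'_J$ if $e\in J$, and $\zeta_J=-\chi'_J$ otherwise.

We apply Q1 to the first sum and $1\succeq c\rho_e^M$ to the second. In the third sum, $\zeta_J\in\mathfrak b_e^{2M}$ and $(q'_J)^m$ is a square, so (P) applies. We obtain $W_k-W_\ell\circ L_e\succeq\rho_e^Mb_m$, where
$$b_m:=c\sum_{J\ni e}\chi_JQ_J+c\sum_{J\ni k,\ e\notin J}\chi_Jq_J^m-C\sum_{J\ni\ell}(q_J')^m.$$

It remains to show that $b_m$ is positive on the sphere. For $e\in J$ we have $0\le q'_J\le q_J\le1$, and so
$$Q_J\ge\tfrac12q_J^m+\tfrac m2(q_J')^m.$$
If $q'_J>\vartheta\Lambda$, then $e\in J$ by (12), and $\chi_J\ge\gamma$ by (11). The term $-C(q_J')^m$ is then absorbed by the second part of this lower bound, provided $c\gamma m\ge2C$. Every other negative term is at least $-C\vartheta^m\Lambda^m$. A block attaining $\Lambda$ still contributes at least $\frac12c\gamma\Lambda^m$. Therefore
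$$b_m\ge\big(\tfrac12c\gamma-C\,\#\mathcal J\,\vartheta^m\big)\Lambda^m>0$$
for large $m$. Fix such an $m$. Then $b_m\succeq c'$ for some $c'>0$, which gives (9). ∎

We now finish the proof of Theorem 1. Assume statement 1. By Lemma 2, Proposition 2 applies. Multiply the resulting $W_k$, of degree $d$, by a common constant so large that $W_k-|x|^d$ and $-\nabla W_kA_kx-|x|^d$ are positive definite. By Reznick's theorem and (9), all the polynomials in (2) are sums of squares for large $s$. ∎

**Proof of Corollary 1.** Feasibility gives a MLF, and hence stability. Conversely, the enlarged network satisfies the hypothesis of Proposition 1 with $T_{(k,g)}:=g^{-1}T_k$. If $\Sigma$ is asymptotically stable, assign to the vertex $(k,g)$ the matrix $A_k$ and the norm $V_k$ of Lemma 2. Proposition 2 then gives forms $W_{(k,g)}$.

Put $W_k:=\sum_gW_{(k,g)}$. Since $g\mapsto g_eg$ permutes $\Gamma$,
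$$W_k-W_\ell\circ L_e=\sum_g\big(W_{(k,g)}-W_{(\ell,g_eg)}\circ L_e\big).$$
Each term becomes a sum of squares after multiplication by a power of $\mu_k$. The other two conditions in (2) follow by scaling, as above. ∎

**Proof of Theorem 2.** The matrix $\xi X_2R_1^{-1}=(\xi X_2R_2^{-1})(R_2R_1^{-1})$ is strictly proper. So the rows of $\xi X_2$ are constant combinations of the rows of $X_2$ and $Y$. Reducing modulo $R_2$ shows that the upper left block of $A_1$ is $A_2$.

Partition $\mathcal A_m$ into blocks $\mathcal A^{ij}$, conformably with $z^{[m]}$. Then $\mathcal A^{11}$ is the lift of $A_2$ to the monomials of degree $m$. Both $\mathcal A_m$ and $\mathcal A^{11}$ are Hurwitz, and
$$G_m(\xi)^{-1}=\xi I-\mathcal A^{22}-\mathcal A^{21}(\xi I-\mathcal A^{11})^{-1}\mathcal A^{12}.$$

It follows that $(1+\omega^2)G_m(j\omega)^*G_m(j\omega)$ is bounded above and below by positive multiples of $I$. By congruence, (3) holds for some $\varepsilon>0$ if and only if the Hermitian part of
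$$S\big(\mathcal A^{22}+\mathcal A^{21}(j\omega I-\mathcal A^{11})^{-1}\mathcal A^{12}\big)$$
is negative definite for all $\omega\in\mathbb R\cup\{\infty\}$. By Appendix I-D, this is equivalent to the existence of $K_0=K_0^\top$ such that
$$\mathcal A_m^\top K+K\mathcal A_m<0,\qquad K=\operatorname{diag}(K_0,S).\tag{13}$$
Here $K_0>0$, since $\mathcal A^{11}$ is Hurwitz.

If (13) holds, then $W_1=(z^{[m]})^\top Kz^{[m]}$ and $W_2=(x^{[m]})^\top K_0x^{[m]}$ form a MLF. So statement 2 implies statement 1. Statement 3 clearly implies statement 2. It remains to derive (13), for all large $m$, from stability.

*Step 1: an inner product.* Let $V=V_1$ be the complex norm of Lemma 2, and put $a(x):=V(x,0)$ and $b(y):=V(0,y)$. Monotonicity gives $a(x)\le V(x,y)$, and hence $b(y)\le2V(x,y)$. The norm
$$U(x,y):=\max\{V(x,y),\ (1+\eta)a(x)+\eta\, b(y)\}$$
lies between $V$ and $(1+3\eta)V$. Fix $\eta\in(0,1)$ so small that $U$ satisfies (4). From $e^{tA_1}=e^{-t/\tau}e^{(t/\tau)(I+\tau A_1)}$ we obtain $\beta>0$ with $U(e^{tA_1}z)\le e^{-\beta t}U(z)$ for $t\ge0$.

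Let $\Omega\subset\mathbb C^{n_1}$ be the unit ball of $U$. Let $\mathcal H_m$ be the space of complex forms of degree $m$ in $z$, with the inner product of $L^2(\Omega)$. Put $\mathcal Df:=\nabla f\,A_1z$. If $t\in\mathbb C$ and $e^{tA_1}\Omega\subseteq\lambda\Omega$ with $\lambda>0$, a change of variables and homogeneity give
$$\|f\circ e^{tA_1}\|\le|e^{-t\operatorname{tr}A_1}|\,\lambda^{m+n_1}\|f\|.$$
We use this estimate twice. For $t\ge0$, take $\lambda=e^{-\beta t}$ and differentiate at $t=0$. For $|t|=1/m$, take $\lambda=e^{C/m}$ and apply Cauchy's estimate. This yields
$$\operatorname{Re}\langle\mathcal Df,f\rangle\le(C-\beta m)\|f\|^2,\qquad\|\mathcal Df\|\le Cm\|f\|,\tag{14}$$
with $C$ independent of $m$.

*Step 2: near-orthogonality.* Write $\mathcal H_m=\mathcal H'\oplus\mathcal H''$, where $\mathcal H'$ consists of the forms in $x$ alone, and $\mathcal H''$ of the forms vanishing at $y=0$. Fix $\sigma:=1-\eta$ and $\sigma'$ with $\sigma<\sigma'<(1+\eta)^{-1}$. Let $\Omega_x:=\{y\mid(x,y)\in\Omega\}$.

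If $a(x)\ge\sigma$, the inequality $(1+\eta)a(x)+\eta b(y)\le1$ already implies $V(x,y)\le a(x)+b(y)\le1$. So $\Omega_x$ is a sublevel set of $b$, and it is invariant under $y\mapsto e^{j\phi}y$. Every $g\in\mathcal H''$ therefore has zero integral over $\Omega_x$. For $f\in\mathcal H'$ and $g\in\mathcal H''$, it follows that
$$|\langle f,g\rangle|^2\le\|g\|^2\int_{\Omega\cap\{a\le\sigma\}}|f|^2.$$

All the sets $\Omega_x$ lie in a fixed ball, and those with $a(x)\le\sigma'$ contain a fixed ball. Also, $\int_{a(x)\le s}|f|^2\,dx$ is proportional to $s^{2m+2n_2}$. Hence
$$|\langle f,g\rangle|\le\kappa_m\|f\|\,\|g\|,\qquad\kappa_m:=C(\sigma/\sigma')^m.$$

*Step 3: conclusion.* Let $\langle\cdot,\cdot\rangle_0$ be the inner product that agrees with $\langle\cdot,\cdot\rangle$ on $\mathcal H'$ and on $\mathcal H''$, and makes these two spaces orthogonal. When $\kappa_m\le\frac12$, we have
$$|\langle f,g\rangle-\langle f,g\rangle_0|\le2\kappa_m\|f\|\,\|g\|\qquad\text{for all }f,g\in\mathcal H_m.$$
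By (14),
$$\operatorname{Re}\langle\mathcal Df,f\rangle_0\le(C-\beta m+2Cm\kappa_m)\|f\|^2,$$
which is negative for $f\ne0$ and all large $m$.

Let $Q$ be the real part of the Gram matrix of the monomials for $\langle\cdot,\cdot\rangle_0$. It is positive definite and block diagonal. Since $\mathcal D$ acts on coefficient vectors as $\mathcal A_m^\top$, we have $\mathcal A_mQ+Q\mathcal A_m^\top<0$. Thus $K:=Q^{-1}$ satisfies (13). ∎
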